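# The Value of Rewiring: Nearly tight bounds for fixed connectivity in deep networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardware that can rewire needs only as many connections as the current task uses, whereas a fixed wiring must provide for all tasks in advance. In experiments, the rewiring algorithm DEEP R outperforms fixed random connectivity. We ask how large the advantage of rewiring can be over the *best* fixed connectivity. Consider all ReLU networks with $K$ inputs, $K$ connections and a constant number $L$ of hidden layers. A fixed wiring of the same depth needs $\Omega(K^2/\log K)$ connections to represent them all. Below this bound it stays at chance level on a task with $O(\log K)$-bit inputs that one of these networks solves without error. With one additional layer, $O(K^{3/2}\log^2K)$ connections suffice. For exact representation, the exponent $3/2$ is optimal for all wirings with fewer than $3L/2$ hidden layers. Both lower bounds allow arbitrary real weights and skip connections. The results concern representation, not training time.

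## 1 Introduction

Connections account for much of the memory and energy that a deep network consumes. A hardware designer therefore has to decide whether to fix them in advance or to let learning move them. Bellec et al. (2018) showed that the second option is practical. Their algorithm DEEP R keeps exactly $K$ connections active throughout training and moves them to where the task needs them. Their control was a network whose connectivity was drawn at random and then frozen. Similar controls are used in later work on sparse training (Mocanu et al., 2018; Evci et al., 2020).

This comparison leaves open how much rewiring itself contributes. A carefully designed wiring might do much better than a random one. It could also compute the same function in a different way, by duplicating neurons, superposing signals, or postponing work to later layers. A limit on all such designs cannot be read off from the graph of the sparse network.

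We determine the largest possible advantage of rewiring, up to logarithmic factors, over a range of depths. The table gives the number of fixed connections needed to represent every ReLU network with $K$ inputs, $K$ connections and $L$ hidden layers, for constant $L$.

| Hidden layers $L'$ of the fixed wiring | Necessary | Sufficient |
|---|---|---|
| $L'=L$ | $\Omega(K^2/\log K)$ | $O(K^2)$, by dense layers |
| $L<L'<3L/2$ | $\Omega(K^{3/2}/\log^{3L+4}K)$ | $O(K^{3/2}\log^2K)$ |

At equal depth, no fixed wiring is much better than full connectivity. A single additional layer then lowers the cost of *all* layers to about $K^{3/2}$. After that, further layers do not lower the exponent while the increase in depth stays below one half. This second range is nonempty for $L\ge3$.

## 2 Rewiring and fixed connectivity in deep neural networks

**Networks that rewiring can reach:** Let $\mathcal N(K,L)$ be the set of functions $\mathbb R^K\to\mathbb R$ computed by networks with $L$ hidden ReLU layers, one linear output, and at most $K$ connections, all between consecutive layers. Weights and biases are arbitrary real numbers. We call such a network a *target* and its neurons *nodes*. After hidden nodes without outgoing connections are deleted, each layer has at most $K$ nodes. These are the networks available to DEEP R when each pair of neurons in consecutive layers has a potential connection of either sign.

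**Fixed wirings:** A *wiring* is a graph with $K$ inputs, hidden layers of ReLU *units*, and one linear output unit. A connection may lead from any layer to any later layer. The graph is chosen before the task is known, and its weights and biases are chosen afterwards, without restriction. All connections of the graph are counted, including those that receive weight zero.

A wiring is *universal* if it can compute every function in $\mathcal N(K,L)$. Let $U(K,L,L')$ be the least number of connections of a universal wiring with at most $L'$ hidden layers. Dense layers of width $K$ give $U(K,L,L)\le LK^2+K$.

**Conventions:** A network predicts $+1$ if its output is positive and $-1$ otherwise. We write $\lambda=\lceil\log_2K\rceil$, and $u\to w$ if the wiring connects $u$ to $w$. In the lower bounds, $L$ is fixed and $K\to\infty$. We delete hidden units without outgoing connections, so the wirings in those bounds have fewer than $K^2$ units.

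## 3 A universal wiring with one additional layer

One could insert a routing layer before each target layer, but this doubles the depth. Instead we compute each node several times, once for each group of nodes that needs its value. Only the inputs cannot be recomputed, and they account for the one additional layer.

**The wiring:** Let $B=\lceil\sqrt K\rceil$, and number the hidden layers $0,\dots,L$. A *relay* is a pair of units with the same incoming connections. It can pass on any one of its inputs, because $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$.

- Layer $0$ contains one relay for each input, and $B$ *banks* of $14\lambda B$ relays. Each input is connected to at most $9\lambda$ relays in each bank. These connections are chosen so that any set of at most $7\lambda B$ inputs can be matched to distinct relays of the bank.
- Each layer $t\ge1$ contains $B$ *global* units and, for each $(\alpha,\beta)\in[B]^2$, a *cell* of $42\lambda$ units.
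- In layer $1$, cell $(\alpha,\beta)$ receives connections from all of bank $\alpha$. In layer $t\ge2$, it receives connections from all global units and all cells $(\gamma,\alpha)$ of layer $t-1$.
- Global units and the output receive connections from the entire preceding layer.

**Embedding a target:** Call a hidden node *heavy* if its fan-in exceeds $B$, and *light* otherwise. Regard the inputs as target layer $0$.

> **Algorithm 1: Embedding of a target in the fixed wiring.**
> 1. Split each target layer $t\le L$ into $B$ parts of size at most $B$.
> 2. Assign each heavy node to its own global unit in the same layer.
> 3. Give each light node $v$ an independent uniform bucket $\alpha(v)\in[B]$.
> 4. Let the *pool* $P_t(\beta)$ consist of part $\beta$ of layer $t$ and all nodes of layer $t$ that feed a light node with bucket $\beta$.
> 5. Pass the inputs in $P_0(\beta)$ through bank $\beta$.
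> 6. For $t\ge1$, place a copy of each light $v\in P_t(\beta)$ in cell $(\alpha(v),\beta)$ of layer $t$.
> 7. If a pool has more than $7\lambda B$ elements or a cell overflows, return to line 3.

Appendix A (Theorem 1) shows that this procedure succeeds and that every copy is connected to all the values it needs. Hence

$$U(K,L,L+1)=O(LK^{3/2}\log^2K).\tag{1}$$

## 4 Lower bounds for fixed connectivity

**Wirings of equal depth:** Appendix B (Theorem 2) shows that

$$U(K,L,L)=\Omega(K^2/\log K).\tag{2}$$

The bound holds even for learning better than chance. For every smaller wiring there is a classification task with $O(\log K)$-bit inputs on which a target makes no errors, while the accuracy of the wiring is at most $1/2+1/K$.

The first target layer reads random blocks of $O(\log K)$ inputs. A unit can be connected to a whole block only if its fan-in exceeds $K/2$, and a small wiring has few such units. The wiring therefore falls one layer behind on most blocks. The upper target layers are designed so that it cannot catch up.

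**Deeper wirings:** An additional layer absorbs this delay. To force further delays, we put about $\sqrt K$ *hubs* in every second target layer. Each hub reads about $\sqrt K$ nodes. Each of about $K$ nodes in the next layer reads a few random hubs.

To keep pace, a wiring must either compute about $K$ copies of hubs, or connect about $K$ units to a large fraction of the hubs. Both choices cost about $K^{3/2}$ connections. Appendix C (Theorem 3) proves that arbitrary weights offer no third choice. A smaller wiring thus spends three layers for every two layers of the target, which gives

$$U(K,L,L')=\Omega(K^{3/2}/\log^{3L+4}K)\qquad\text{for }L'<3L/2.\tag{3}$$

This holds even if the wiring only has to reproduce the predictions of the target at all points of $[-1,1]^K$.

## 5 Discussion

**Related Work:** The closest work on neural networks is by Gadhikar et al. (2023). They showed that a sufficiently wide random wiring with one additional layer can represent a given target. For targets with about $K$ nodes per layer, their construction has at least quadratically many connections. Dao et al. (2020) factor sparse matrices into butterfly matrices with fixed patterns. This gives nearly linear size, but multiplies the depth by order $\log K$.

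In combinatorics, a graph that contains every graph with $K$ edges needs $\Theta(K^2/\log^2K)$ edges (Babai et al., 1982; Alon & Asodi, 2002). Routing all permutations along disjoint paths in depth $k$ takes about $K^{1+1/k}$ edges (Pippenger & Yao, 1982). Those lower bounds prescribe how the simulation is done, so they do not apply to ReLU networks with free weights. Duplicating computations to save communication time appears in Meyer auf der Heide (1986), who simulates bounded-degree parallel machines with constant slowdown. Our cells are connected as in a de Bruijn graph, and our banks are standard concentrators (Pinsker, 1973).

Our lower bounds use the classical idea of removing layers by restricting inputs (Furst et al., 1984). Safran (2026a) collapses ReLU layers by passing to regions on which they are affine, and Safran (2026b) separates adjacent depths exponentially. In those results the simulating network is too shallow. Here it may be deeper than the target, and the delay has to be derived from its wiring. We also count linear pieces along lines, as in Telgarsky (2016). To our knowledge, the bounds (1) and (3) and the chance-level form of (2) are new.

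**Conclusions:** At equal depth, rewiring can save a factor of nearly $K$ in connections over the best fixed wiring. Against moderately deeper wirings it can save a factor of nearly $\sqrt K$. No improvement of DEEP R can save more in this setting, up to logarithmic factors. The hard targets are drawn from distributions that do not depend on the wiring, so choosing the wiring at random does not help.

We do not show that DEEP R finds these targets efficiently, and the lower bounds do not cover wirings chosen from the data. Unlike (2), the bound (3) comes without a bound on the error probability. The optimal exponent for constant $L'\ge3L/2$ remains open.

## A Details to: A universal wiring with one additional layer

**Theorem 1.** *For $K\ge2$ and $1\le L\le K$, the wiring of Section 3 exists and is universal for $\mathcal N(K,L)$. It has $L+1$ hidden layers and $O(LK^{3/2}\log^2K)$ connections, with an absolute implied constant.*

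*Proof.* **Existence of the banks.** Put $p=7\lambda B$. Let each input choose $9\lambda$ of the $2p$ relays independently and uniformly. If Hall's condition fails for a set of $k\le p$ inputs, then all their choices lie in some set of $k$ relays. Since $2p\le K^6$, this has probability at most

$$\sum_{k\ge1}K^k(2p)^k2^{-9\lambda k}\le\sum_{k\ge1}K^{-2k}<1.$$

So suitable banks exist.

**Size.** Layer $0$ has $O(\lambda BK)$ incoming connections. Each later hidden layer has $O(\lambda B^2)$ cell units of fan-in $O(\lambda B)$, and $B$ global units of fan-in $O(\lambda B^2)$. The total is $O(L\lambda^2B^3)$.

**No overflow.** There are at most $K/B\le B$ heavy nodes. For the light nodes we use the following Chernoff bound: a sum $X$ of independent $[0,1]$-valued variables satisfies $\Pr[X\ge R]\le2^{-R}$ whenever $R\ge6\,\mathbb EX$.

Consider the total fan-in of the light nodes in one bucket of one layer, divided by $B$. This is such a sum, with mean at most $K/B^2\le1$. Hence $|P_t(\beta)|\le6\lambda B+B\le7\lambda B$, except with probability $K^{-6}$.

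The pool $P_t(\beta)$ depends only on the buckets of layer $t+1$. Given a pool of that size, the load of cell $(\alpha,\beta)$ is therefore binomial with mean at most $7\lambda$. It exceeds $42\lambda$ with probability at most $K^{-42}$. There are at most $2K^2$ pools and $K^3$ cells, so an attempt succeeds with probability above $1/2$.

**Correctness.** We show by induction over the layers that every copy can compute its node. Consider a copy of a light node $v$ of layer $t$. It lies in a cell $(\alpha(v),\beta)$. Every predecessor $i$ of $v$ belongs to $P_{t-1}(\alpha(v))$, and there are three cases:

- If $i$ is an input, it is available in bank $\alpha(v)$.
- If $i$ is light, it has a copy in cell $(\alpha(i),\alpha(v))$.
- If $i$ is heavy, it has a global unit.

In each case the required connection exists. We use the target weights on these connections, weight zero on the others, and the target bias.

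Heavy nodes and the output read the entire preceding layer. It contains all their predecessors, because every input and every light node belongs to some pool. ∎

## B Analysis of wirings of equal depth

**Theorem 2.** *Fix $L\ge1$ and let $K$ be sufficiently large. Consider a wiring with at most $L$ hidden layers and at most $K^2/(256\lambda)$ connections. There is a distribution of examples $(x,Y)$, with $Y$ uniform on $\{\pm1\}$ and $x\in\mathbb Z^K$ having $O(L^2\log K)$ bits per entry, such that:*

1. *some $f\in\mathcal N(K,L)$ with weights $\pm1$ always satisfies $f(x)=Y$;*
2. *for all weights and biases, the wiring predicts $Y$ with probability at most $1/2+1/K$.*

The examples split the label into additive shares. Each share receives a random sign and is split again at a larger scale. A unit can respond to a shared value only if its gradient matches the signs of all its shares.

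*Proof.* Number the hidden layers of the wiring from $1$ and put its output in layer $L+1$.

**The target.** Take a tree with levels $0,\dots,L+1$, whose leaves are distinct inputs. Level $1$ has $m$ nodes, where $m$ is a multiple of $\lambda^{2(L-1)}$ and $K/(32\lambda)\le m\le K/(16\lambda)$. Each of these nodes has a *block* of $4\lambda$ leaves. Nodes on levels $2,\dots,L$ have $\lambda^2$ children, and the root has $m/\lambda^{2(L-1)}\ge\lambda^2$ children. The tree has at most $K$ nodes.

Each inner node $v$ has a distinguished first child $v_0$, and computes

$$y_v=|y_{v_0}|-\sum_{i\ne v_0}|y_i|,\tag{4}$$

where $i$ runs over its other children. On level $1$ the absolute values are omitted. Using two ReLUs per absolute value gives a network with $L$ hidden layers and at most $8\lambda m+8m\le K$ connections.

Place the leaves uniformly at random among the inputs. A first-layer unit with fan-in at most $K/2$ is connected to a whole given block with probability at most $2^{-4\lambda}\le K^{-4}$. We can therefore fix a placement in which this never happens. At most $K/(128\lambda)\le m/4$ first-layer units have larger fan-in.

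**The examples.** Put $\Lambda=K^{2L+7}$ and $R_t=\Lambda^{L+2-t}$. Draw a uniform sign $\sigma_i$ for each node on levels $1,\dots,L$, and put $\sigma_i=1$ for leaves. For each non-first child $i$ of a level-$t$ node, draw $\xi_i$ uniformly from $\{R_t+1,\dots,2R_t\}$. These variables and $Y$ are independent.

Starting from $y_{\rm root}=Y$, define the values of the children of $v$ by

$$y_i=\sigma_i\xi_i\quad(i\ne v_0),\qquad y_{v_0}=\sigma_{v_0}\Big(y_v+\sum_{i\ne v_0}\xi_i\Big).$$

The leaf values form $x$, and unused inputs are zero. By induction, $|y_v|\le2KR_{t+1}\le R_t$ on level $t$. The bracket is therefore positive, so (4) holds. This proves the first claim and the bound on the number of bits.

Let $e_v$ be the coordinate vector of $v$ if $v$ is a leaf, and put $e_v=\sigma_{v_0}e_{v_0}$ otherwise. This vector depends only on signs below $v$. We will use two consequences of the definitions:

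- Flipping the signs of a set $S$ of nodes on one level changes $x$ by $-2\sum_{v\in S}y_ve_v$. The same holds for flipping $Y$, which we treat as the sign of the root.
- Increasing $\xi_i$ by one changes $x$ by $d_i=e_v+\sigma_ie_i$, where $v$ is the parent of $i$.

**Distance from the breakpoints.** Fix any weights and biases for the wiring. The *pattern* at $x$ records which units have positive preactivation. The preactivation of a unit $u$ is $a_u=\langle g_u,x\rangle+b_u$, where $g_u$ and $b_u$ are determined by the pattern of the earlier layers.

Put $D_t=8K^2R_{t+1}$. Call an outcome *good* if

$$|a_u|\ge D_t\,|\langle g_u,d_i\rangle|\tag{5}$$

for every unit $u$, every $t$, and every non-first child $i$ of a level-$t$ node.

As $\xi_i$ varies with all other variables fixed, $x$ moves along a line. On an interval where the earlier pattern is constant, each unit of the next layer changes its state at most once. So $(g_u,b_u)$ takes at most $K^{2L}$ values along the line. For each of them, at most $2D_t$ integers $\xi_i$ violate (5). The probability that an outcome is not good is thus at most

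$$K^2\cdot K\cdot K^{2L}\cdot\frac{16K^2}{\Lambda}=\frac{16}{K^2}.$$

**Alignment.** Say that $u$ is *aligned* with $v$ if

$$\sigma_i\langle g_u,e_i\rangle\cdot\sigma_{v_0}\langle g_u,e_{v_0}\rangle<0\qquad\text{for all children }i\ne v_0.$$

Given $g_u$ and the signs on lower levels, at most two sign vectors of the children of $v$ produce alignment.

If $u$ is not aligned with $v$, then $|\langle g_u,e_v\rangle|\le|\langle g_u,d_i\rangle|$ for some child $i$. Now take a good outcome and flip any set of level-$t$ nodes that are not aligned with $u$. By (5), the affine expression $\langle g_u,x\rangle+b_u$ changes by at most

$$K\cdot4KR_{t+1}\cdot|a_u|/D_t=|a_u|/2.\tag{6}$$

So $u$ keeps its state, provided that the earlier layers keep theirs.

For $t\ge2$, let $M_t$ be the set of level-$t$ nodes that are aligned with some unit in layers $1,\dots,t$. We show that the root is unlikely to lie in $M_{L+1}$.

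**Level 2.** Fix all variables except the level-$1$ signs, and suppose that some choice of these signs is good. A first-layer unit of fan-in at most $K/2$ has a zero weight in every block, so it is aligned with no level-$1$ node. By (6), its state is the same for all choices of the signs. The first layer therefore has at most $2^{m/4}$ patterns.

Let level $2$ have $n$ nodes, each with $k=m/n\ge\lambda^2$ children. A first-layer pattern fixes $g_u$ in layers $1$ and $2$. For these fixed vectors, each level-$2$ node is aligned with some unit with probability at most $2K^22^{-k}$, independently of the other nodes. Hence

$$\Pr[\text{good and }|M_2|\ge n/2]\le2^{m/4}\,2^n\,(2K^22^{-k})^{n/2}=2^{-m/4}(8K^2)^{n/2}\le2^{-m/8}.$$

**Higher levels.** Let $2\le t\le L$, and fix all variables except the level-$t$ signs. To each good choice of these signs, attach the subcube obtained by varying the signs outside $M_t$.

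By (6) and induction over the layers, the pattern of layers $1,\dots,t$ is constant on this subcube. So the vectors $g_u$ of layers $1,\dots,t+1$ are constant on it, and so is $M_t$. In particular, two such subcubes are equal or disjoint.

Within one subcube, a node with at least $5\lambda$ children outside $M_t$ is aligned with a given unit of layers $1,\dots,t+1$ with probability at most $2^{1-5\lambda}$. Sum over nodes, units and subcubes. The probability that the outcome is good and some node of $M_{t+1}$ has at least $5\lambda$ children outside $M_t$ is then at most $2/K^2$.

**Conclusion.** With probability at least $1-1/K$, the outcome is good and none of these exceptional events occurs. Then $M_2$ contains less than half of its level. At each further level, this fraction grows by a factor of at most $(1-5/\lambda)^{-1}$. It stays below $1$, so the root is not in $M_{L+1}$.

By (6), flipping $Y$ then leaves the prediction unchanged. Thus, with probability at least $1-1/K$ over the variables other than $Y$, both labels receive the same prediction. This proves the second claim. ∎

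## C Analysis of deeper wirings

**Theorem 3.** *For every fixed $L\ge1$ there is $c>0$ such that the following holds for all sufficiently large $K$. Consider a wiring with fewer than $3L/2$ hidden layers and at most $cK^{3/2}/\lambda^{3L+4}$ connections. There is $f\in\mathcal N(K,L)$ with weights $\pm1$ such that, for all weights and biases of the wiring, its prediction differs from that of $f$ at some point of $[-1,1]^K$.*

We restrict the input step by step. After each step, more layers of the wiring have constant state, while most nodes on one level of the target can still be controlled freely. Number the hidden layers of the wiring from $1$ and put its output in layer $\lceil3L/2\rceil$, allowing empty layers.

### C.1 The target

Put $s=\lambda^2$ and $\Delta=12s$. Let $H$ be the largest even integer with $4(\Delta+1)^LH^2\le K$. Then $H=\Theta(\sqrt K/\lambda^L)$. We may therefore assume that the number $E$ of connections of the wiring satisfies

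$$E\le H^3/\lambda^4.\tag{7}$$

The target has levels $0,\dots,L+1$ and no biases. Its output node is called the root. A *private child* of a node lies one level below it and feeds only that node. For every node, half of the private children have weight $+1$ and half have weight $-1$.

- The root has $H^2$ private children.
- Each even level $t$ with $2\le t<L$ contains $H$ additional nodes, the *hubs*. Each hub has $H$ private children.
- Every other hidden node has $\Delta$ private children.
- If level $t$ contains hubs, each node of level $t+1$ also reads an independent, uniformly random set of $\Delta$ of these hubs, with weights $-1$.
- The nodes of level $0$ are distinct inputs, placed uniformly at random.

Let $n_t$ count the nodes of level $t$ other than hubs. Then $n_L=H^2$ and $\Delta n_t\le n_{t-1}\le(\Delta+1)n_t$. The target has at most $2\sum_tn_t\le4(\Delta+1)^LH^2\le K$ connections, so it belongs to $\mathcal N(K,L)$.

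We group the nodes into *classes*. The root forms a class, the hubs of one level form a class, and the private children of a class form a class. Nodes in one class have equally many private children. Each level has at most $L+1$ classes, and each class of private children has at least $H^2$ nodes.

**Lemma 1.** *With probability $1-o(1)$, the target has the following properties.*

1. *No unit of fan-in at most $K/2$ is connected to all inputs of a level-$1$ node.*
2. *Any two nodes share at most five hubs.*
3. *Take any level with hubs, any set $Z$ of its hubs, and any set $\mathcal P$ of at most $2H^2$ pairs $(u,a)$ of a unit and a hub of that level. For each unit $w$, put*
$$S_w=Z\cup\{a:(u,a)\in\mathcal P\text{ for some }u\to w\}.$$
*Call a node of the next level* covered *if at least half of its hubs lie in a single set $S_w$ with $|S_w|\le H/32$. Then at most $H^2/\lambda$ nodes are covered.*

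*Proof.* Property 1 fails with probability at most $K^32^{-\Delta}$. Property 2 fails with probability at most $K^2(\Delta^2/H)^6=o(1)$.

For property 3, fix $Z$ and $\mathcal P$. Nodes are covered independently, each with probability at most $K^22^\Delta32^{-\Delta/2}$. With $j=\lceil H^2/\lambda\rceil$, the probability that at least $j$ nodes are covered is at most

$$(K^32^{-3\Delta/2})^j\le2^{-\Delta j}\le2^{-12\lambda H^2}.$$

There are at most $2^H(K^3)^{2H^2}\le2^{H+6\lambda H^2}$ choices of $(Z,\mathcal P)$ on each level. A union bound completes the proof. ∎

Fix a target with these properties. Then fix arbitrary weights and biases for the wiring. All $o(1)$ terms below are uniform in these choices.

### C.2 Restricting the input

A *stage* $(t,\tau)$ consists of a set $V$ of *live* nodes on level $t$ and an affine map $x:\mathbb R^V\to\mathbb R^K$ with $x(0)\in(-1,1)^K$. The set $V$ must contain a fraction $1-o(1)$ of every class on that level. For all $y$ in some neighborhood of $0$, the input $x(y)$ must satisfy two conditions:

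- **(a)** Each $v\in V$ has preactivation $y_v$, and all other nodes of level $t$ have output zero.
- **(b)** Each unit in layers $1,\dots,\tau$ has a preactivation whose sign (positive, negative or zero) does not depend on $y$.

By (b), the preactivations in layer $\tau+1$ are affine in $y$ near $0$. Call a unit of this layer *critical* if its preactivation is $\langle c,y\rangle$ with $c\ne0$. Its *support* is the support of $c$. If no unit is critical, then we also have a stage $(t,\tau+1)$.

**Switching off nodes:** To switch off a set $O\subseteq V$, fix the coordinates $y_i$, $i\in O$, at small negative values and remove them from $V$. Conditions (a) and (b) persist. Preactivations that were nonzero at the origin remain nonzero.

Suppose that a preactivation has the form $\gamma y_i+\varphi(y)$ near $0$, where $i\in O$, $\gamma\ne0$, and $\varphi$ does not depend on $y_i$. It is then nonzero at the new origin for almost every choice of the fixed values. We always make a choice for which this holds for all units. In particular, a critical unit whose support meets $O$ ceases to be critical.

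**Meeting large sets:** Suppose that at most $K^2$ subsets of $V$ are given, each with more than $s$ elements. Then some set $O$ meets all of them and contains only a fraction $o(1)$ of each class. To see this, include each node independently with probability $\lambda^{-1/2}$. Some subset is missed with probability at most $K^2e^{-\lambda^{3/2}}=o(1)$. By Markov's inequality, with probability $1-o(1)$ each class loses a fraction of at most $\lambda^{-1/4}$.

The next lemma advances one level in the target and one layer in the wiring. It also limits what the following layer can compute.

**Lemma 2.** *Let a stage $(t,\tau)$ with $t\le L$ and live set $V$ be given. There are a stage $(t+1,\tau+1)$, a set $V'\subseteq V$, and sets $D_u$ for the units $u$ of layer $\tau+1$, with the following properties.*

1. *$V'$ contains all but $o(H)$ of the hubs of level $t$, and at least three quarters of the private children of every new live node.*
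2. *$|D_u|\le s$. If $u$ was critical in the given stage, then $D_u$ lies in its support. Otherwise $D_u$ is empty.*
3. *Let $W$ be the matrix of target weights from $V'$ to the new live nodes. Suppose that a unit $w$ of layer $\tau+2$ is critical in the new stage, with coefficient vector $c$. Then at most $s$ elements of the support of $W^{\top}c$ lie outside $\bigcup_{u\to w}D_u$.*

*Proof.* First switch off a set that meets every critical support with more than $s$ elements. For each unit $u$ that is still critical, let $D_u$ be its support. Let all other sets $D_u$ be empty.

Near the origin, a unit $w$ of layer $\tau+2$ now has preactivation

$$b+\langle\ell,y\rangle+\sum_{u\to w,\ u\text{ critical}}\theta_u\,\mathrm{ReLU}(\langle c_u,y\rangle).$$

Next switch off a set that meets $\operatorname{supp}(\ell)\setminus\bigcup_{u\to w}D_u$ for every $w$ for which this set has more than $s$ elements. Afterwards the following holds:

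> $(*)$ The preactivation of each unit $w$ of layer $\tau+2$ is either nonzero at the origin, or depends near the origin on at most $s$ coordinates outside $\bigcup_{u\to w}D_u$.

Declare a node of level $t+1$ live if at least three quarters of its private children are still live. In each class, all but a fraction $o(1)$ of the nodes qualify. For every node that does not qualify, fix the coordinates of its remaining private children at zero. Such a node then has output zero, because weights from hubs are negative. Let $V'$ be the set of remaining coordinates.

Every row of $W$ has private columns of both signs. Hence $W$ has full row rank. Also, $\ker W$ contains a strictly positive vector: give the hubs any positive values, and balance each row with its private columns.

Choose a small, strictly positive $y^*\in\ker W$. Over all activation patterns, the preactivations of layers $\tau+1$ and $\tau+2$ are given by finitely many affine functions of $y$. We choose $y^*$ so that each of these functions is either nonzero at $y^*$ or vanishes on all of $\ker W$. In the second case it equals $\langle W^\top c,y\rangle$ for some $c$.

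If $c\ne0$, the private columns give $W^\top c$ at least $3\Delta/4>s$ nonzero entries. On the other hand, each preactivation in layer $\tau+1$ is nonzero at the origin or depends on at most $s$ coordinates. It is therefore nonzero at $y^*$ or identically zero. So layer $\tau+1$ has constant signs near $y^*$.

Let $R$ be a right inverse of $W$, and substitute $y=y^*+Rz$. For small $z$, all entries of $y$ are positive, and the new live nodes have preactivations $Wy=z$. This is a stage $(t+1,\tau+1)$.

Finally, let $w$ be critical in this stage. Its preactivation vanishes at $y^*$, so near $y^*$ it equals $\langle W^\top c,y\rangle=\langle c,z\rangle$. Since $y^*$ is small, it also vanished at the origin. Property 3 now follows from $(*)$. ∎

### C.3 Two levels of the target cost three layers of the wiring

**Lemma 3.** *If $t$ is odd and $t+2\le L$, then a stage $(t,\tau)$ yields a stage $(t+2,\tau+3)$.*

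*Proof.* **Few units depend on hubs.** Apply Lemma 2 to obtain a stage $(t+1,\tau+1)$. Consider a critical unit of layer $\tau+2$ with fan-in $k$, whose coefficient vector $c$ is nonzero at some hub. Then $W^\top c$ is nonzero on at least $3H/4$ private children of that hub. Lemma 2 gives $s(k+1)\ge3H/4$, so $k\ge H/(2s)$. There are at most $2sE/H$ such units.

**The hubs available to the next layer.** Apply Lemma 2 again to obtain a stage $(t+2,\tau+2)$. From now on, $V'$, $W$ and $D_u$ refer to this second application.

Let $\mathcal P$ consist of the pairs $(u,a)$ in which $a$ is a hub in $D_u$. By the preceding count and (7),

$$|\mathcal P|\le2s^2E/H\le2H^2.$$

Let $Z$ be the set of hubs of level $t+1$ outside $V'$, so that $|Z|=o(H)$. Define the sets $S_w$ and the covered nodes as in Lemma 1.

Consider a critical unit $w$ of layer $\tau+3$ whose fan-in is at most $H/(64s)$ and whose coefficient vector $c$ has at most $s$ nonzero entries. Then $|S_w|\le H/64+o(H)\le H/32$.

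Take any $v\in\operatorname{supp}(c)$. At most $5s$ of its hubs also feed another node of $\operatorname{supp}(c)$. Each of its other hubs $a$ either lies in $Z$ or satisfies $(W^\top c)_a=-c_v\ne0$. By Lemma 2, all but $s$ of these hubs lie in $S_w$. So at least $\Delta-6s=\Delta/2$ hubs of $v$ lie in $S_w$, which means that $v$ is covered.

**Removing all critical units.** Switch off the union of three sets:

- all covered nodes, of which there are at most $H^2/\lambda$;
- one node from the support of each critical unit with fan-in above $H/(64s)$, which makes at most $64sE/H\le64H^2/\lambda^2$ nodes;
- a set that meets every critical support with more than $s$ elements.

Level $t+2$ has no hubs, so each of its classes has at least $H^2$ nodes and loses only a fraction $o(1)$. Every critical support has been met. We thus obtain a stage $(t+2,\tau+3)$. ∎

*Proof of Theorem 3.* Let $A$ be the weight matrix of the first target level. Its rows have disjoint supports, so it has a right inverse $R$. Choose a small $x^*\in\ker A$ such that each first-layer preactivation is either nonzero at $x^*$ or vanishes on all of $\ker A$. The map $x(y)=x^*+Ry$ defines a stage $(1,0)$.

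A critical unit in this stage has weight vector $A^\top c$ with $c\ne0$. It is thus connected to all inputs of some level-$1$ node. By Lemma 1, its fan-in exceeds $K/2$. There are at most $2E/K=o(H^2)$ such units. Switching off one node from each of their supports gives a stage $(1,1)$.

Write $L=2k+1$ or $L=2k+2$. Applying Lemma 3 $k$ times gives a stage $(2k+1,3k+1)$. Then apply Lemma 2 once if $L$ is odd, and twice if $L$ is even. In both cases we reach a stage

$$(L+1,\ \lceil3L/2\rceil).$$

Its only live node is the root. Along a line $x(z)$, for $z$ near $0$, the target therefore has output $z$, while the output of the wiring has constant sign. Their predictions differ on one side of $z=0$. ∎
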